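# Stability of Sum Pooling on Multisets: Optimal Width, Rigidity at the Injectivity Threshold, and Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Sets and message-passing networks encode a multiset of $n$ points in $\mathbb R^d$ by summing a feature map with $m$ coordinates. Width $2nd+1$ suffices for injectivity, but no width gives a bi-Lipschitz encoding, and smooth features shrink some Wasserstein distances $t$ to $O(t^n)$. We determine the width that stability requires. For every $\varepsilon>0$, the least width at which Lipschitz features keep multisets at distance $t$ at least $ct^{1+\varepsilon}$ apart is $nd(1+1/\varepsilon)$, up to a factor of $3$. More precisely, for $m>2nd$ the best lower Hölder exponent lies between $1+\lfloor n/2\rfloor d/(m-\lfloor n/2\rfloor d)$ and $1+nd/(m-2nd)$. The upper bound uses multiscale Fourier features, and its constants are polynomial in $n$ and $d$ once $m\ge4nd$. For scalars at the minimal width $m=n$, the best exponent is exactly $n$, so no Lipschitz features improve on the power sums. The width law also holds for message-passing networks, with an exponent that does not depend on depth.

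## 1. Introduction

Point clouds, sets of tokens, and neighborhoods in a graph are unordered collections of vectors. The standard way to pass such a collection to a neural network is sum pooling: apply one feature map $\phi$ to every element and add the results. This operation underlies Deep Sets (Zaheer et al., 2017) and maximally expressive message-passing networks (Xu et al., 2019). The number of coordinates of $\phi$ is its *width*.

The expressivity of these architectures is usually established by proving that the pooled vector determines the multiset. Injectivity, however, gives no quantitative separation. If distant multisets have nearly equal encodings, the remaining layers must be very sensitive in order to tell them apart. The relevant quantity is the *lower Hölder exponent*: the smallest $\beta$ such that multisets at Wasserstein distance $t$ have encodings at distance at least a constant times $t^\beta$.

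The width needed for injectivity is known up to a factor of about two. For $n$ scalars, the first $n$ power sums suffice, and $n$ continuous features are necessary (Zaheer et al., 2017; Wagstaff et al., 2019). In dimension $d$, width $nd$ is necessary and $2nd+1$ is sufficient (Dym and Gortler, 2024). Amir et al. (2023) attain the latter width with shallow analytic networks. They also prove that finite piecewise linear networks never give injective sum pooling, and that sum pooling is never bi-Lipschitz.

Davidson and Dym (2025) began the quantitative study of this instability. Averaging in mean square over random weights, they obtain exponent $3/2$ for ReLU features and at least $n$ for smooth features. For the corresponding message-passing networks they show that the exponent deteriorates with depth. Sorting gives bi-Lipschitz encodings (Balan et al., 2022; Amir and Dym, 2025), but these are not sums of per-element features.

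A related literature studies generic linear projections of compact sets, which have Hölder inverses when the target dimension is large (Hunt and Kaloshin, 1999). Vayer and Gribonval (2023) use embedding theorems of this type to obtain Hölder-stable finite sketches of probability measures. A projection can at best preserve the exponent of the infinite-dimensional embedding it starts from, which is $3/2$ for ReLU features, and these theorems give no lower bound for sum pooling.

These results leave open how stable a single sum-pooling map of a given width can be. To our knowledge, no exponent below $3/2$ was known at any finite width, and no exponent above $1$ had been ruled out for general Lipschitz features. We show that every exponent $1+\varepsilon$ is attainable, at a width of order $nd(1+1/\varepsilon)$ and no less. Table 1 compares the results.

| Features | Width | Lower Hölder exponent | Source |
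|---|---|---|---|
| Finite piecewise linear network | any | not injective | Amir et al. (2023) |
| Lipschitz | any | $1$ is not attained | Amir et al. (2023) |
| Smooth | any | at least $n$ | Davidson and Dym (2025) |
| ReLU | mean square over weights | $3/2$ | Davidson and Dym (2025) |
| Best Lipschitz | $m\ge4nd$ | $1+\Theta(nd/m)$ | Corollary 11 |
| Best Lipschitz, $d=1$ | $m=n$ | exactly $n$ | Theorem 12 |
| Best Lipschitz message passing, any depth | $m\ge4nd$ | $1+\Theta(nd/m)$ | Theorem 14 |

*Table 1: Stability of sum pooling on $n$ points in dimension $d$.*

### 1.1 Contributions and Scope

*(i) The width–stability law.* We construct Lipschitz features of width $m>2nd$ with exponent $1+nd/(m-2nd)$, up to logarithms (Theorem 7). We prove a lower bound of the same order for all Lipschitz features (Theorem 10). Together these determine, within universal constants, the width needed for every exponent (Corollary 11). At finite resolution, the upper bound is realized by a finite network (Corollary 8), and a lower bound holds for arbitrary features (Proposition 9).

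*(ii) Rigidity at the minimal width.* For scalars and $m=n$, injectivity forces a total positivity structure on the features. We deduce that the best exponent is exactly $n$, with no smoothness assumption beyond Lipschitz continuity (Theorem 12).

*(iii) Message passing.* The bounds in (i) hold for sum-aggregation graph networks of every depth (Theorem 14). Deterioration of the exponent with depth is therefore not inherent in summation.

The results concern representation, and we make no claim about training or efficient decoding. For even $n$, the leading constants in the two bounds on the excess exponent differ by a factor of two.

**Organization.** Section 2 defines the stability exponent. Section 3 gives the construction and Section 4 the lower bounds. Section 5 treats the minimal width, and Section 6 treats graphs. Proofs appear in Appendix A in the order of the statements.

## 2. Definition and Basic Properties of the Stability Exponent

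Throughout, $n\ge2$, $h:=\lfloor n/2\rfloor$, and $\|\cdot\|$ is the maximum norm. Let $\mathcal S_n^d$ be the family of multisets of exactly $n$ points in $[0,1]^d$. Let $\mathcal S^d_{\le n}$ be the family of those with at most $n$ points, including the empty one. For multisets of equal size, put

$$
W(X,Y):=\min_{\pi}\max_i\|x_i-y_{\pi(i)}\|,
$$

where $\pi$ ranges over bijections. For different sizes, put $W(X,Y):=1$. On $\mathcal S_n^d$, all Wasserstein distances agree with $W$ up to factors polynomial in $n$ and $d$, so this choice does not affect exponents.

For $\phi:[0,1]^d\to\mathbb R^m$, the sum-pooling map is $\Phi(X):=\sum_{x\in X}\phi(x)$. It is Lipschitz on $\mathcal S_n^d$ if and only if $\phi$ is Lipschitz.

**Definition 1 (Stability exponent).** The map $\phi$ has *lower exponent* $\beta$ if, for some $c>0$,

$$
\|\Phi(X)-\Phi(Y)\|\ge c\,W(X,Y)^\beta\qquad(X,Y\in\mathcal S_n^d).\tag{1}
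$$

We write $\beta^*(n,d,m)$ for the infimum of the lower exponents of Lipschitz maps $\phi:[0,1]^d\to\mathbb R^m$.

A Lipschitz map has no lower exponent below $1$. By invariance of domain, $\beta^*=\infty$ when $m<nd$.

**Remark 2 (Regularity of the decoder).** Suppose (1) holds with $\beta\ge1$, and let $f:\mathcal S_n^d\to\mathbb R$ be $1$-Lipschitz. Then $f=g\circ\Phi$, where $g$ is $(1/\beta)$-Hölder with constant $c^{-1/\beta}$ on the image of $\Phi$. McShane's formula extends $g$ to $\mathbb R^m$ with the same constant. Conversely, such a representation of all the functions $f=W(\cdot,Y)$ implies (1). Thus $1/\beta^*$ is the supremum of the uniform Hölder exponents available to the outer function of a Deep Sets model with a Lipschitz inner function.

## 3. Fourier Features with a Near-Lipschitz Inverse

### 3.1 Detecting Frequencies

For a multiset $X$, let $\chi_X(\omega):=\sum_{x\in X}e^{i\langle\omega,x\rangle}$. We first show that a displacement of size $t$ is always visible at one of a few frequencies of size about $1/t$. We work in a general dimension $D$, since Section 6 applies the result to hidden states. Set

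$$
R:=64n^2D^2,\qquad M:=\lceil33n^3D\log(12nR)\rceil,\qquad A:=24RM.
$$

**Lemma 3 (Detecting frequencies).** *For every integer $j\ge0$ there is a set $\Omega_j\subset\{\omega\in\mathbb R^D:\|\omega\|_1\le R2^j\}$ with $|\Omega_j|\le M(j+1)$ such that, for all $X,Y\in\mathcal S^D_{\le n}$,*

$$
W(X,Y)\ge2^{-j}\quad\Longrightarrow\quad\max_{\omega\in\Omega_j}|\chi_X(\omega)-\chi_Y(\omega)|\ge\tfrac12 .
$$

**Remark 4 (Relation to Fourier metrics).** On $\mathcal S_n^D$, the lemma implies

$$
\frac{W(X,Y)}{4R}\le\sup_{\omega\ne0}\frac{|\chi_X(\omega)-\chi_Y(\omega)|}{\|\omega\|_1}\le nW(X,Y).
$$

The middle quantity is a Fourier metric of the type introduced by Gabetta et al. (1995). Mohammadi (2026) compares its $L^p$ analogues with Wasserstein distances for general measures, where the reverse exponents on bounded supports deteriorate with dimension. As in that comparison, our proof cuts the frequency domain at a radius proportional to $1/W$. The linear reverse bound comes from the integer masses of a multiset, through the random binning and random Fourier representations of a kernel (Rahimi and Recht, 2007).

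### 3.2 An Explicit Reverse Modulus

Giving each scale its own coordinates would require infinite width. We superpose all scales in every coordinate instead.

**Definition 5 (Multiscale Fourier features).** Let $a_j:=2^{-j}/(4RM(j+1)^3)$. Define $\phi:[0,1]^D\to\mathbb R^m$ by

$$
\phi_l(x):=\sum_{j\ge0}a_j\sum_{\omega\in\Omega_j}\big(\xi_{l,j,\omega}\cos\langle\omega,x\rangle+\xi'_{l,j,\omega}\sin\langle\omega,x\rangle\big),\qquad1\le l\le m,
$$

where all coefficients $\xi,\xi'$ are independent and uniform on $[-1,1]$.

**Lemma 6 (Regularity and small-ball bound).** *Every realization of $\phi$ is $1$-Lipschitz and satisfies $\|\phi(x)\|\le1/R$. Let*

$$
\lambda(w):=\frac{w}{A\log_2^3(4/w)}\qquad(0<w\le1).
$$

*If $X,Y\in\mathcal S^D_{\le n}$ and $W(X,Y)\ge w$, then for all $b\in\mathbb R^m$ and $s>0$,*

$$
\mathbb P\big(\|\Phi(X)-\Phi(Y)-b\|\le s\big)\le\big(s/\lambda(w)\big)^m .
$$

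The passage from a small-ball bound to a uniform inequality follows the covering scheme of Hunt and Kaloshin (1999).

**Theorem 7 (Explicit reverse modulus).** *Let $D=d$, $m>2nd$, and $B:=416nA=O(n^6d^3\log(2nd))$. With probability at least $1-2^{-m}$, all distinct $X,Y\in\mathcal S^d_{\le n}$ satisfy, with $W=W(X,Y)$,*

$$
\|\Phi(X)-\Phi(Y)\|\ \ge\ W^{\,1+\frac{nd}{m-2nd}}\ \Big(B\log_2^4\frac{16}{W}\Big)^{-\frac m{m-2nd}}.\tag{2}
$$

*In particular, $\beta^*(n,d,m)\le1+\dfrac{nd}{m-2nd}$.*

The features form an infinite series. By Table 1, a finite network with smooth or piecewise linear activations cannot have an exponent near $1$ at all scales. Down to any prescribed resolution, however, a short truncation suffices.

**Corollary 8 (Finite networks).** *Let $m\ge4nd$ and $0<\rho\le1$. There is a $1$-Lipschitz network $\phi$, with one hidden layer of $O(n^3d\log^3(2nd/\rho))$ cosine units and $m$ outputs, such that*

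$$
\|\Phi(X)-\Phi(Y)\|\ge\frac{W^{1+2nd/m}}{2B^2\log_2^8(16/W)}\qquad\text{whenever }X,Y\in\mathcal S^d_{\le n}\text{ and }W=W(X,Y)\ge\rho .
$$

## 4. Lower Bounds and the Width–Stability Law

The obstruction comes from additivity. Moving $h$ points by $t$ changes the pooled vector by an amount that does not depend on the other points. There are about $t^{-hd}$ places to make such a move, and all the resulting changes lie in a small cube in $\mathbb R^m$. Two of them nearly coincide, so one move can be nearly cancelled by reversing the other. This is a continuous form of the sphere-packing bound for codes.

**Proposition 9 (Arbitrary features).** *Let $\phi:[0,1]^d\to\mathbb R^m$ be any map, and let $\operatorname{osc}(t):=\sup_{\|x-y\|\le t}\|\phi(x)-\phi(y)\|$. For every $t>0$ with $n(3t)^d\le1$, there are $X,Y\in\mathcal S_n^d$ such that*

$$
W(X,Y)=t,\qquad\|\Phi(X)-\Phi(Y)\|\le2n\operatorname{osc}(t)\,\big(n(3t)^d\big)^{h/m}.
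$$

Consequently, $\|\Phi(X)-\Phi(Y)\|$ cannot be comparable, above and below, to any positive increasing function of $W(X,Y)$. Such an upper bound would also bound $\operatorname{osc}(t)$, and the last factor tends to zero. This extends the bi-Lipschitz obstruction of Amir et al. (2023) from the identity function to every modulus.

For Lipschitz features, each move can also be varied continuously, which sharpens the count.

**Theorem 10 (Lipschitz features).** *If a Lipschitz map $\phi:[0,1]^d\to\mathbb R^m$ has lower exponent $\beta$, then $m\ge nd$ and*

$$
\beta\ge1+\frac{hd}{m-hd}.
$$

**Corollary 11 (Width–stability law).** *For $\varepsilon>0$, let $m^*$ be the least width of a Lipschitz feature map with lower exponent $1+\varepsilon$. Then*

$$
\Big\lfloor\frac n2\Big\rfloor d\Big(1+\frac1\varepsilon\Big)\le m^*\le nd\Big(2+\frac1\varepsilon\Big)+1 .
$$

*Thus $m^*$ is within a factor of $3$ of $nd(1+1/\varepsilon)$. Moreover, for $m\ge4nd$,*

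$$
\frac{nd}{3m}\le\beta^*(n,d,m)-1\le\frac{2nd}{m}.
$$

*Proof.* The lower bounds follow from Theorem 10 and $h\ge n/3$. If $m>nd(2+1/\varepsilon)$, then $nd/(m-2nd)<\varepsilon$, and the strict inequality absorbs the logarithm in (2). If $m\ge4nd$, then $m-2nd\ge m/2$. ∎

## 5. Rigidity in the Scalar Case $m=n$

For features of class $C^n$, the exponent is at least $n$ at every width. Indeed, take two distinct multisets on a line whose first $n-1$ power sums agree, shrink them by a factor $t$, and apply Taylor's theorem. Theorem 7 avoids this obstruction by using rougher features. At the minimal injective width, roughness does not help.

**Theorem 12 (Exact exponent at the minimal width).** *Let $\phi:[0,1]\to\mathbb R^n$ be Lipschitz, and suppose $\Phi$ is injective on $\mathcal S_n^1$. There is a constant $C$ such that, for every integer $N\ge1$, some $X,Y\in\mathcal S_n^1$ satisfy*

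$$
W(X,Y)\ge\frac1{4nN},\qquad\|\Phi(X)-\Phi(Y)\|\le CN^{-n}.
$$

*The power sums have lower exponent $n$. Hence $\beta^*(n,1,n)=n$.*

Tripling the width therefore lowers the best exponent from $n$ to at most $2$. For $n=2$, the theorem also shows that equality can hold in Theorem 10.

## 6. Message-Passing Networks

We now consider graphs on $n$ vertices with features $x_v\in[0,1]^d$, and write $N(v)$ for the neighborhood of $v$. For a cost $\delta$ between two vertex sets, let $W_\delta$ be the minimum over bijections of the largest matched cost. As before, it equals $1$ for sets of different sizes and $0$ for two empty sets.

**Definition 13 (Weisfeiler–Leman distance).** For vertices $v$ of $G$ and $v'$ of $G'$, put

$$
\delta_0(v,v'):=\|x_v-x'_{v'}\|,\qquad
\delta_k(v,v'):=\max\big\{\delta_{k-1}(v,v'),\ W_{\delta_{k-1}}(N(v),N(v'))\big\}.
$$

The depth-$K$ distance is $T_K(G,G'):=W_{\delta_K}(V(G),V(G'))$.

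This is the bottleneck version of the tree mover's distance of Chuang and Jegelka (2022). It vanishes exactly when $K$ rounds of color refinement fail to distinguish the graphs. A sum-aggregation network of depth $K$ and width $m$ computes

$$
z_v^0:=x_v,\qquad z_v^k:=b+\psi_k(z_v^{k-1})+\sum_{u\in N(v)}\phi_k(z_u^{k-1}),\qquad\Psi(G):=\sum_v\phi_{K+1}(z_v^K),\tag{3}
$$

where $b\in\mathbb R^m$ and all the maps $\psi_k,\phi_k$ take values in $\mathbb R^m$.

**Theorem 14 (Depth-independent exponent).** *Let $K\ge1$.*

*(i) If $m>2nd$ and $\beta>1+nd/(m-2nd)$, there are $1$-Lipschitz maps $\psi_k,\phi_k$ and a constant $c>0$ such that all $G,G'$ satisfy*

$$
c\,T_K(G,G')^\beta\le\|\Psi(G)-\Psi(G')\|\le(n+1)^{K+1}\,T_K(G,G').
$$

*(ii) If a network (3) with Lipschitz maps satisfies the left inequality, then $\beta\ge1+hd/(m-hd)$.*

Applying Theorem 7 layer by layer would multiply the exponents. The proof instead propagates negative moments through the layers and takes one union bound at the end. The constant $c$ still depends on the depth.

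## 7. Further Directions

The leading constant in the width law remains open. Our bounds place $m(\beta^*-1)$ asymptotically between $\lfloor n/2\rfloor d$ and $nd$. This gap has the same form as that between the sphere-packing and Gilbert–Varshamov bounds for codes of fixed distance.

A second question concerns the widths $nd\le m\le2nd$, where the covering argument gives nothing. For scalars, the exponent is $n$ at width $n$ and at most $2$ at width $3n$, and we do not know where it first becomes bounded independently of $n$. It would also be useful to have a deterministic construction with the guarantee of Theorem 7.

## 8. Conclusion

Lower exponent $1+\varepsilon$ is attainable by sum pooling precisely at widths of order at least $nd(1+1/\varepsilon)$. The same law holds for message-passing networks of any depth. At the minimal width for scalars, injectivity alone forces the exponent $n$ of the power sums.

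## Appendix A. Proofs

### A.1 Proof of Lemma 3

Put $t:=2^{-j-1}$ and $L:=32n^2D/t$, so that $DL=R2^j$.

**Step 1. One pair.** Suppose $W(X,Y)\ge t$. Let $\tau:=\sum_{x\in X}\delta_x-\sum_{y\in Y}\delta_y$ and $\widehat\tau:=\chi_X-\chi_Y$.

Partition $\mathbb R^D$ by a uniformly shifted grid of half-open cubes of side $t$. If every cube had $\tau$-mass zero, matching within cubes would give $W(X,Y)<t$. The masses are integers, so $\sum_Q\tau(Q)^2\ge1$ for every shift.

Two points $x,y$ share a cube with probability $\prod_{i}(1-|x_i-y_i|/t)_+$. This equals $\mathbb Ee^{i\langle\omega,x-y\rangle}$ when the coordinates of $\omega$ are independent with the Fejér density $u\mapsto(1-\cos tu)/(\pi tu^2)$. Hence

$$
\mathbb E|\widehat\tau(\omega)|^2=\mathbb E\sum_Q\tau(Q)^2\ge1 .
$$

The density is at most $2/(\pi tu^2)$, so

$$
\mathbb P(\|\omega\|>L)\le\frac{4D}{\pi tL}\le\frac1{16n^2}.
$$

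Since $|\widehat\tau|^2\le4n^2$, this event contributes at most $1/4$ to the expectation. The event $|\widehat\tau|^2<1/2$ contributes at most $1/2$. Therefore

$$
\mathbb P\big(\|\omega\|\le L,\ |\widehat\tau(\omega)|\ge2^{-1/2}\big)\ge\frac1{16n^2}.\tag{A.1}
$$

**Step 2. All pairs.** Let $\eta:=1/(10nR2^j)$. The number of pairs in $\mathcal S^D_{\le n}$ supported on $\eta\mathbb Z^D$ is at most

$$
(2+1/\eta)^{2nD}\le(12nR)^{2nD(j+1)}.
$$

Draw $M(j+1)$ independent frequencies, and let $\Omega_j$ consist of those with $\|\omega\|\le L$. By (A.1), a given grid pair with $W\ge t$ has $|\widehat\tau|<2^{-1/2}$ throughout $\Omega_j$ with probability at most $e^{-M(j+1)/(16n^2)}$. By the choice of $M$, the sum of these probabilities is less than one. Fix a draw for which no such pair fails.

Now let $W(X,Y)\ge2^{-j}$, and round all points to the grid. This changes $W$ by at most $2\eta\le t$. It changes $\widehat\tau(\omega)$ by at most $2n\eta R2^j=1/5$ for $\omega\in\Omega_j$. The claim follows from $2^{-1/2}-1/5>1/2$. ∎

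### A.2 Proof of Lemma 6

The Lipschitz constant of each coordinate is at most

$$
\sum_j2a_jM(j+1)R2^j=\frac12\sum_j(j+1)^{-2}<1 .
$$

Its absolute value is at most $\sum_j2a_jM(j+1)\le\sum_j2^{-j}/(2R)=1/R$.

Let $j:=\lceil\log_2(1/w)\rceil$. By Lemma 3, for some $\omega\in\Omega_j$ the real or imaginary part of $\chi_X(\omega)-\chi_Y(\omega)$ has absolute value at least $1/3$. The $l$th coordinate of $\Phi(X)-\Phi(Y)-b$ thus has the form $\gamma\xi+\zeta$, where $|\gamma|\ge a_j/3$, the variable $\xi$ is uniform on $[-1,1]$, and $\zeta$ is independent of $\xi$. It lies in $[-s,s]$ with probability at most $3s/a_j$.

Since $2^{-j}\ge w/2$ and $j+1\le\log_2(4/w)$, we have $a_j/3\ge\lambda(w)$. The $m$ coordinates are independent, which gives the bound. ∎

### A.3 Proof of Theorem 7

Fix $k\ge0$, put $t:=2^{-k}$, and define $s$ by

$$
s^{m-2nd}=t^{m-nd}\big(B(k+4)^4\big)^{-m}.\tag{A.2}
$$

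Then $s\le t$. We consider the pairs with $t/2<W(X,Y)\le t$.

**Step 1. Discretization.** Round their points to the grid of spacing $\eta:=1/\lceil8n/s\rceil$. This changes $\Phi(X)-\Phi(Y)$ by at most $2n\eta\le s/4$. The rounded pair has distance in $[t/4,5t/4]$.

Each point of the first rounded multiset has at most $(2/\eta)^d$ positions. If $k\ge1$, the two sizes agree, and its partner in an optimal matching has at most $(4t/\eta)^d$ positions. If $k=0$, the latter bound counts all grid points. Using $1/\eta\le9n/s$ and $m>2nd$, the number of rounded pairs is at most

$$
(n+1)^2\Big(\frac{648n^2t}{s^2}\Big)^{nd}\le(52n)^m\Big(\frac t{s^2}\Big)^{nd}.
$$

**Step 2. Union bound.** We have $\lambda(t/4)=t/(4A(k+4)^3)$. By Lemma 6 and (A.2), the probability that some rounded pair has pooled vectors within $2s$ is at most

$$
(52n)^m\Big(\frac t{s^2}\Big)^{nd}\Big(\frac{8A(k+4)^3s}{t}\Big)^m
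=\big(B(k+4)^3\big)^m s^{m-2nd}\,t^{nd-m}=(k+4)^{-m}.
$$

The sum over $k\ge0$ is at most $3^{1-m}/(m-1)\le2^{-m}$.

Outside these events, every pair with $t/2<W\le t$ has $\|\Phi(X)-\Phi(Y)\|\ge s$. Since $t\ge W$ and $k+4\le\log_2(16/W)$, this proves (2). ∎

### A.4 Proof of Corollary 8

Let $\sigma(w):=w^{1+2nd/m}/(B^2\log_2^8(16/w))$, an increasing function on $(0,1]$. For $m\ge4nd$, the right side of (2) is at least $\sigma(W)$. Take a realization satisfying (2), and keep only the scales

$$
j\le J:=\lceil\log_2(2/\sigma(\rho))\rceil=O(\log(2nd/\rho)).
$$

The truncated map is still $1$-Lipschitz. Each feature changes by at most $2^{-J}/(2R)$, so $\Phi(X)-\Phi(Y)$ changes by at most $2^{-J}\le\sigma(\rho)/2$. A sine is a cosine with a bias, so the network has at most $2M(J+1)^2$ hidden units. ∎

### A.5 Proof of Proposition 9

We may assume $\operatorname{osc}(t)<\infty$. The grid $\mathcal G:=2t\mathbb Z^d\cap[0,1-t]^d$ has at least $(3t)^{-d}\ge n$ points. The number $P$ of its $h$-element subsets therefore satisfies

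$$
P\ge2,\qquad P\ge(|\mathcal G|/h)^h\ge\big(n(3t)^d\big)^{-h}.
$$

For each such subset $S$, the vector

$$
F(S):=\sum_{x\in S}\big(\phi(x+te_1)-\phi(x)\big)
$$

lies in a cube of side $2h\operatorname{osc}(t)$. Divide this cube into $q^m<P$ equal subcubes, where $q:=\lceil P^{1/m}\rceil-1\ge P^{1/m}/2$. Two distinct subsets $S,S'$ fall in the same subcube, so

$$
\|F(S)-F(S')\|\le2n\operatorname{osc}(t)P^{-1/m}.
$$

Put $X:=(S+te_1)\cup S'$ and $Y:=S\cup(S'+te_1)$, adding the origin to both if $n$ is odd. Then $\Phi(X)-\Phi(Y)=F(S)-F(S')$ and $W(X,Y)\le t$. The translated points are not in $\mathcal G$, so $X\ne Y$. Both multisets lie in $t\mathbb Z^d$, and hence $W(X,Y)=t$. ∎

### A.6 Proof of Theorem 10

Assume (1). Section 2 gives $m\ge nd$ and $\beta\ge1$. Put $p:=hd$. Choose disjoint closed cubes $U_1,\dots,U_h$ in $(0,1)^d$ and a point $x_*$ outside them. Let

$$
U:=U_1\times\dots\times U_h\subset\mathbb R^p,\qquad G(x):=\sum_{i\le h}\phi(x_i),\qquad F(x,v):=G(x+v)-G(x).
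$$

**Step 1. Full rank on a set of positive measure.** Padding with copies of $x_*$ shows that $G$ is injective on $U$, so $G(U)$ has topological dimension $p$. By Szpilrajn's theorem, a separable metric space of topological dimension $p$ has positive $p$-dimensional Hausdorff measure (Hurewicz and Wallman, 1941, Chapter VII). By the area formula, this measure is the integral over $U$ of the $p$-dimensional Jacobian of $G$ (Evans and Gariepy, 1992, Section 3.3). Thus $G$ has a derivative of rank $p$ on a set of positive measure.

By countable subadditivity, there are a coordinate projection $\Pi:\mathbb R^m\to\mathbb R^p$, constants $\kappa,t_0>0$, and a set $E\subset U$ of positive measure with the following property. For $x\in E$, the linear map $L_x:=\Pi\,DG(x)$ and the remainder $e_x(v):=\Pi F(x,v)-L_xv$ satisfy

$$
\|L_xv\|\ge\kappa\|v\|,\qquad\|e_x(v)\|\le\tfrac\kappa8\|v\|\qquad(\|v\|\le t_0).
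$$

Decrease $t_0$ so that the cubes $U_i$ are at distance at least $3t_0$ from one another, from $x_*$, and from the boundary of $[0,1]^d$.

**Step 2. Many values from one base point.** Let $t\le t_0$ and $s:=c(t/2)^\beta$. Put

$$
v^\circ:=\tfrac{3t}4(e_1,\dots,e_1),\qquad V:=\{v:\|v-v^\circ\|\le t/4\}.
$$

Every $v\in V$ has $t/2\le\|v_i\|\le t$ for all $i$.

Fix $x\in E$ and $y$ with $\|y-L_xv^\circ\|\le\kappa t/8$. The continuous map $v\mapsto L_x^{-1}(y-e_x(v))$ sends $V$ into itself. By Brouwer's theorem it has a fixed point, and there $\Pi F(x,v)=y$. Thus $\Pi F(x,V)$ contains a cube of side $\kappa t/4$. Consequently $F(x,V)$ contains at least $(\kappa t/4s)^p$ points at mutual distance at least $s$.

**Step 3. Separation between base points.** Let $x,x'\in E$ satisfy $\|x-x'\|\ge t$, and let $v,v'\in V$. Put

$$
X:=\{x_i+v_i\}_{i\le h}\cup\{x_i'\}_{i\le h},\qquad Y:=\{x_i\}_{i\le h}\cup\{x_i'+v_i'\}_{i\le h},
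$$

as multisets, adding $x_*$ to both if $n$ is odd. Choose $i$ with $\|x_i-x_i'\|\ge t$. The point $x_i\in Y$ is at distance at least $t/2$ from every point of $X$. Hence $W(X,Y)\ge t/2$, and (1) gives

$$
\|F(x,v)-F(x',v')\|=\|\Phi(X)-\Phi(Y)\|\ge s .
$$

**Step 4. Packing.** A maximal $t$-separated subset of $E$ has at least $|E|(2t)^{-p}$ points. By Steps 2 and 3, these produce an $s$-separated family in the cube of radius $h\operatorname{Lip}(\phi)t$ in $\mathbb R^m$. Therefore

$$
|E|(2t)^{-p}\Big(\frac{\kappa t}{4s}\Big)^p\le\Big(1+\frac{2h\operatorname{Lip}(\phi)t}{s}\Big)^m .
$$

The ratio $t/s$ is a constant multiple of $t^{1-\beta}$, and so is bounded below. It follows that $t^{-p}\le Ct^{-(\beta-1)(m-p)}$ for all $t\le t_0$. Letting $t\to0$ gives $(\beta-1)(m-p)\ge p$. ∎

### A.7 Proof of Theorem 12

For a nondegenerate interval $I=[a,b]$, write $\phi[I]:=\phi(b)-\phi(a)$. We write $I<I'$ if $I$ lies to the left of $I'$, allowing a common endpoint.

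**Step 1. Positive minors.** The map $\Phi$ is Lipschitz and injective on the connected open set $\{0<x_1<\dots<x_n<1\}$. Its local degree is therefore constant, equal to $1$ or $-1$. This degree is the sign of the Jacobian wherever the derivative exists and is invertible (Fonseca and Gangbo, 1995). For $I_1<\dots<I_n$, multilinearity and the area formula give

$$
\det\big(\phi[I_1],\dots,\phi[I_n]\big)=\int_{I_1\times\dots\times I_n}\det\big(\phi'(x_1),\dots,\phi'(x_n)\big)\,dx=\pm\big|\Phi(I_1\times\dots\times I_n)\big|,
$$

with a fixed sign. The volume is positive by invariance of domain.

Fix $Z_1<\dots<Z_n$ in $[3/4,1]$. After an invertible linear change of the feature coordinates, which affects only $C$, we may assume $\phi[Z_r]=e_r$ for all $r$. The sign is then positive. Applying the formula to $I_1,\dots,I_r,Z_{r+1},\dots,Z_n$ gives

$$
\det\big(\phi_a[I_b]\big)_{a,b\le r}>0\qquad\text{for all }I_1<\dots<I_r\text{ in }[0,\tfrac34],\quad1\le r\le n.\tag{A.3}
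$$

**Step 2. One candidate pair in each window.** Divide $[1/4,1/2]$ into $N$ windows of length $1/(4N)$. The Hobby–Rice theorem (1965) states that, given $n-1$ integrable functions on an interval, there is a partition into at most $n$ subintervals over which the alternating sum of the integrals of each function vanishes.

Apply it to $\phi_1',\dots,\phi_{n-1}'$ in each window. A partition into $r<n$ subintervals would contradict (A.3). Each window is therefore divided into exactly $n$ intervals $J_1<\dots<J_n$, and the first $n-1$ coordinates of

$$
y:=\sum_{l=1}^n(-1)^{n-l}\phi[J_l]
$$

vanish.

For an interval with positive sign, put its right endpoint in $X$ and its left endpoint in $Y$. For a negative sign, do the reverse. Then $X,Y\in\mathcal S_n^1$ and $\Phi(X)-\Phi(Y)=y$. The counting functions of $X$ and $Y$ differ by one almost everywhere in the window. Every matching thus has total length at least $1/(4N)$, and $W(X,Y)\ge1/(4nN)$.

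**Step 3. Factoring the last coordinate.** The following computation is the classical elimination scheme for totally positive systems (Karlin, 1968). List, from left to right, $n$ fixed intervals in $[0,1/4]$, the $nN$ intervals of Step 2, and $n$ fixed intervals in $[1/2,3/4]$. Form the matrix whose columns are their increments $\phi[I]$.

Let $\Delta_r(i)$ be its minor on rows $1,\dots,r$ and columns $i,\dots,i+r-1$, with $\Delta_0:=1$. These minors are positive by (A.3). For $1\le r<n$, let $\widetilde\Delta_r(i)$ be the same minor with row $r$ replaced by row $r+1$. The Desnanot–Jacobi identity gives

$$
p_{r+1}(i):=\frac{\widetilde\Delta_r(i+1)}{\Delta_r(i+1)}-\frac{\widetilde\Delta_r(i)}{\Delta_r(i)}
=\frac{\Delta_{r+1}(i)\,\Delta_{r-1}(i+1)}{\Delta_r(i)\,\Delta_r(i+1)}>0 .\tag{A.4}
$$

Also put $p_1(i):=\Delta_1(i)>0$.

Suppose a window occupies columns $i,\dots,i+n-1$. Replacing the last of these by $y$ does not change their determinant, so $\Delta_n(i)=y_n\Delta_{n-1}(i)$. Iterating (A.4) yields

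$$
y_n=\frac{\Delta_n(i)}{\Delta_{n-1}(i)}=p_n(i)\,\frac{\Delta_{n-1}(i+1)}{\Delta_{n-2}(i+1)}=\dots=\prod_{r=1}^np_r(i+n-r).
$$

**Step 4. Choosing the window.** We have $\sum_ip_1(i)\le\operatorname{Lip}(\phi)$. For $r\ge2$, the sum $\sum_ip_r(i)$ telescopes to an expression involving only the fixed intervals at the two ends. Hence $\sum_r\sum_ip_r(i)\le C_0$, with $C_0$ independent of $N$.

All terms are positive, and different windows use different terms. Some window therefore has $\sum_rp_r(i+n-r)\le C_0/N$. For that window, $\|y\|=y_n\le(C_0/N)^n$.

**Step 5. The power sums.** Let $\phi(x)=(x,\dots,x^n)$. By Newton's identities, the coefficients of $\prod_{x\in X}(z-x)$ are Lipschitz functions of $\Phi(X)$ on its bounded range. Ostrowski's theorem (1966, Appendix A) states that the roots of two monic polynomials of degree $n$, with bounded coefficients differing by at most $\epsilon$, can be matched within $O(\epsilon^{1/n})$. This is (1) with $\beta=n$. ∎

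### A.8 Proof of Theorem 14

On edgeless graphs, $T_K=W$ and $\Psi$ is sum pooling with a Lipschitz feature map. Part (ii) therefore follows from Theorem 10.

For part (i), let all $\psi_k,\phi_k$ be independent maps from Definition 5, with $D=d$ in the first layer and $D=m$ afterwards. Take $b=(\frac12,\dots,\frac12)$. Since $(n+1)/R\le1/2$, all hidden states lie in $[0,1]^m$. Let $\lambda$ be the smaller of the two functions supplied by Lemma 6. Constants below may depend on $n,d,m,K$ and on the parameters $q,\theta$ of Step 3.

**Step 1. The upper bound.** By induction,

$$
\|z_v^k-z_{v'}^k\|\le(n+1)^k\delta_k(v,v').
$$

Indeed, for equal degrees we match the neighbors optimally. For unequal degrees, $\delta_k=1$ and both states lie in the unit cube. Summing over an optimal matching of the vertices gives the upper bound for $\Psi$.

**Step 2. One pair and one layer.** Fix $G,G'$ with $w:=T_K(G,G')>0$. Define

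$$
r_k:=\min\Big(\{w\}\cup\big\{\|z_v^k-z_{v'}^k\|:\delta_k(v,v')\ge w\big\}\Big)\quad(0\le k\le K),\qquad
r_{K+1}:=\min\{w,\|\Psi(G)-\Psi(G')\|\}.
$$

Thus $r_0=w$. Condition on the layers before layer $k\le K$, assume $r_{k-1}>0$, and take a pair with $\delta_k(v,v')\ge w$. There are two cases.

- If $\delta_{k-1}(v,v')\ge w$, the singletons $\{z_v^{k-1}\}$ and $\{z_{v'}^{k-1}\}$ are at distance at least $r_{k-1}$. Apply Lemma 6 to $\psi_k$, conditionally on $\phi_k$.
- Otherwise, either the degrees differ or every matching of the neighbors contains a pair with $\delta_{k-1}\ge w$. The multisets of neighboring states are then at distance at least $r_{k-1}$. Apply Lemma 6 to $\phi_k$, conditionally on $\psi_k$.

The second argument also applies to the readout. A union bound over vertex pairs gives, for $1\le k\le K+1$ and $s<w$,

$$
\mathbb P(r_k\le s\mid\text{earlier layers})\le n^2\big(s/\lambda(r_{k-1})\big)^m .\tag{A.5}
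$$

The bound is trivial for $s\ge w$, since $\lambda(r_{k-1})\le w$. In particular, all $r_k$ are almost surely positive.

**Step 3. Negative moments.** We have $\beta(m-2nd)+nd-m>0$. We can therefore choose $\theta>1$ close to $1$ and $q>2nd$ close to $m$ such that

$$
q\theta^K<m,\qquad\gamma:=\beta(q-2nd)+nd-q\theta^{K+1}>0 .
$$

For $0<a<m$, integrating (A.5) and using $\lambda(r)\ge c_\theta r^\theta$ gives

$$
\mathbb E[r_k^{-a}\mid\text{earlier layers}]\le C_a\,r_{k-1}^{-\theta a}.
$$

Apply this successively with $a=q,q\theta,\dots,q\theta^K$. We obtain $\mathbb Er_{K+1}^{-q}\le Cw^{-q\theta^{K+1}}$. By Markov's inequality,

$$
\mathbb P\big(\|\Psi(G)-\Psi(G')\|\le s\big)\le C\,s^q\,w^{-q\theta^{K+1}}.\tag{A.6}
$$

**Step 4. All pairs.** Fix $c\in(0,1]$ and a dyadic $t\le1$, and put $s:=ct^\beta$. For pairs with $t/2<T_K\le t$, round the vertex features to the grid of spacing $1/\lceil8(n+1)^{K+1}/s\rceil$. This changes $\Psi(G)-\Psi(G')$ by at most $s/4$ and $T_K$ by at most $t/4$.

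Since $\delta_K\ge\delta_0$, the rounded features of the two graphs can be matched within $5t/4$. There are finitely many edge sets and vertex matchings. As in Section A.3, there are thus at most $C(t/s^2)^{nd}$ rounded pairs. By (A.6), the probability that one of them has outputs within $2s$ is at most

$$
C(t/s^2)^{nd}s^q\,t^{-q\theta^{K+1}}=C\,c^{\,q-2nd}\,t^\gamma .
$$

The sum over dyadic $t$ is less than one when $c$ is small. Any realization outside these events satisfies the lower bound for all $G,G'$. ∎
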